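# The limits of edge pricing for selfish users with elastic demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karakostas and Kolliopoulos proved that edge taxes can make heterogeneous selfish users with monotone elastic demands minimize the total latency for the demand that arises, provided that $xl(x)$ is smooth and convex for every latency function $l$. Fixed demands require no convexity. We show that elastic demands do, and we determine the loss without it. For every family of continuous, strictly increasing latency functions, and unrestricted tax sensitivities, the worst-case ratio achieved by the best taxes equals the supremum of the ratio between $xl(x)$ and its convex envelope. For concave latencies this is $4/3$, the same as with no taxes. For arbitrary latencies on $m$ edges the worst-case ratio is $\Theta(m)$, even with only two arbitrarily close sensitivities. The lower bounds use logit demands that couple two classes with a common origin and destination.

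## 1 Introduction

Consider a congested network in which a continuum of users travel between given origins and destinations, each on a path that is cheapest for that user. The resulting traffic pattern is a *Wardrop equilibrium* [18]. Its *social cost*, the total latency of all users, is in general larger than necessary, and the traditional remedy is to place *taxes* on the edges [4]. When the users are *heterogeneous*, class $i$ regards a unit of money as $a(i)$ units of time, and a single tax vector has to serve all classes.

For fixed demands such a vector always exists. This was shown by Cole, Dodis and Roughgarden [7] for one origin-destination pair, and in [10, 14, 19] for multicommodity networks. It suffices that the latency functions be continuous and strictly increasing [10, 14]. The minimum-latency flow may be the solution of a nonconvex program, but once it is known, linear programming duality supplies the taxes.

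Karakostas and Kolliopoulos [15] extended this result to *elastic* demands, given by a monotone function $D(u)$ of the costs $u$ of all classes. Taxes are now called *optimal* if their equilibrium has minimum total latency among the flows that route the demand of that same equilibrium. The target flow thus moves with the taxes, and the existence proof of [15] is a fixed-point argument. It uses one extra hypothesis: on every edge, $xl(x)$ is convex and continuously differentiable. This hypothesis can fail when a delay levels off, as on a link with a finite buffer, or when it rises sharply from one regime to another. Since it is superfluous for fixed demands, one might attribute it to the method of proof.

We show that convexity is necessary, and we find the exact guarantee that remains without it. Let $\kappa(l)$ be the supremum of the ratio between $xl(x)$ and its convex envelope. Theorem 1 in Section 3, our main result, says that taxes can always bring the total latency within a factor $\sup_l\kappa(l)$ of the minimum, and that no smaller factor can be guaranteed. The lower bound holds for each function $l$ separately, on networks all of whose edges have latency $l$. For concave latencies, and for the families of bounded growth considered in [8, 15], the factor equals the price of anarchy of the untaxed game. On these families, passing from fixed to elastic demands removes the entire worst-case benefit of taxation.

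The demands in our examples are simple. An origin-destination pair splits its traffic between two modes by a logit rule, independently of the costs of all other pairs. The sensitivities are such that taxes determine the routes but cancel out of the choice of mode. Traffic then adjusts until the latency reaches a prescribed level, much as in Downs's law of congestion [9]. We put this level where $xl(x)$ lies far above its envelope. The main difficulty is to ensure that, whichever routes the taxes select, the demand that arises could have been routed much more cheaply.

The exact bound uses two sensitivities whose ratio is large. In Section 4 we fix the ratio at an arbitrary $\gamma>1$. Every nonconvex $xl(x)$ still gives a counterexample, now on four edges, and for unrestricted latencies the worst-case loss on $m$ edges is $\Theta(m)$. Section 5 explains the role of heterogeneity. If classes that influence each other's demands have sensitivities within a factor $\gamma$, then taxes can match, up to an arbitrarily small error, the optimum for $\gamma$ times *any* demand vector in the range of $D$. The factor $\gamma$ is best possible. Comparisons across demand vectors are explicitly not covered by the theorem of [15].

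Earlier impossibility results for elastic demands, in [15, Section 4] and by Clark et al. [6], concern objectives that include the users' benefits. There the taxes must produce a prescribed demand as well as a prescribed routing. We let the designer produce any demand at all. Harks [11] uses convex envelopes to characterize when prices can enforce a given load vector; the nonconvexity there lies in the players' own optimization problems. Paccagnan and Gairing [16] obtain a tight single-edge formula for efficiently computable taxes in atomic games. Their lower bound is computational, whereas ours concerns existence.

Two ideas in our construction are familiar from elsewhere. A sum of many nonconvex terms behaves like the sum of their envelopes [2], and jobs restricted to subsets of machines are the standard source of lower bounds in online load balancing [3].

## 2 Preliminaries

**The model:** An *instance* consists of a directed network $G=(V,E)$ with $m$ edges, $k$ user classes, latency functions and a demand function. Class $i$ has an origin, a different destination reachable from it, and a sensitivity $a(i)>0$. It may use the set $\mathcal P_i$ of all simple paths between these two nodes. Paths are labelled by their class, so the sets $\mathcal P_i$ are disjoint. A flow $f\ge0$ *routes* $d\in\mathbb R^k_+$ if $\sum_{P\in\mathcal P_i}f_P=d_i$ for all $i$. Its edge loads are $f_e=\sum_{P\ni e}f_P$.

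Throughout, a *latency function* is a continuous, strictly increasing map $l:\mathbb R_+\to\mathbb R_+$. Edge $e$ has latency $l_e$, and we write $c_e(x)=xl_e(x)$. Set
$$L(f)=\sum_{e}c_e(f_e),\qquad \mathrm{OPT}(d)=\min\{L(f): f\text{ routes }d\}.$$

The demand function $D:\mathbb R^k_+\to\mathbb R^k_+$ satisfies the assumptions of [15]. It is continuous and bounded, $D(u)>0$ when $u>0$, and $-D$ is *monotone*:
$$(u-u')^T(D(u)-D(u'))\le0\qquad\forall u,u'\ge 0.\tag{1}$$
Comparing $u$ with $u+\mathbf 1$ shows that $D(u)$ is never the zero vector, so $\mathrm{OPT}(D(u))>0$.

Given taxes $b\in\mathbb R^E_+$, the cost of $P\in\mathcal P_i$ is
$$T_P(f)=l_P(f)+a(i)b_P,\qquad\text{where}\quad l_P(f)=\sum_{e\in P}l_e(f_e),\quad b_P=\sum_{e\in P}b_e.$$
Let $u_i=\min_{P\in\mathcal P_i}T_P(f)$. The flow $f$ is an *equilibrium* if it routes $D(u)$ and every path used by class $i$ costs $u_i$.

An equilibrium exists for every $b$ (see [1], or the proof of Lemma 1). As in [1], any two equilibria $f,f'$ satisfy
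$$\sum_e(l_e(f_e)-l_e(f'_e))(f_e-f'_e)\le(u-u')^T(D(u)-D(u'))\le0,$$
so they have the same edge loads, costs and demands. We write $f^b$ for an equilibrium and $d^b$ for its demand vector.

**Definition 1** *The* loss *of an instance $I$ is*
$$\rho(I)=\inf_{b\ge0}\frac{L(f^b)}{\mathrm{OPT}(d^b)}.$$
*Taxes $b$ are* optimal *if $L(f^b)=\mathrm{OPT}(d^b)$. For a nonempty family $\mathcal L$ of latency functions, $\rho(\mathcal L)$ is the supremum of $\rho(I)$ over the instances with all latencies in $\mathcal L$.*

We fix $K$ such that $D(u)\in[0,K]^k$ for all $u$. We put $a_{\min}=\min_i a(i)$ and $\Lambda=\sum_e l_e(kK)$, so that no path has latency above $\Lambda$ at an equilibrium. Finally, $b\cdot f=\sum_e b_ef_e$ and $[x]^+=\max\{x,0\}$.

## 3 The loss under elastic demands

For a latency function $l$, let $c(x)=xl(x)$, and let $\underline c$ be the largest convex function below $c$ on $\mathbb R_+$. By Carathéodory's theorem [17, Section 17],
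$$\underline c(x)=\inf\{\mathbb E\,c(Y):\ Y\ge0\text{ takes at most two values},\ \mathbb EY=x\}.\tag{2}$$
Since $0\le\underline c\le c$ and $c(0)=0$, the envelope is continuous and nondecreasing. It is positive for $x>0$, because every line $x\mapsto(x-z)l(z)$ with $z>0$ lies below $c$.

**Definition 2** *The* convexity gap *of $l$ is $\kappa(l)=\sup_{x>0}c(x)/\underline c(x)\in[1,\infty]$. For a family, $\kappa(\mathcal L)=\sup_{l\in\mathcal L}\kappa(l)$.*

All our lower bounds use demands of the following kind.

**Definition 3** *A* logit pair *with ratio $\gamma>1$, cargo $W>0$, threshold $\tau$ and tolerance $\eta>0$ consists of two classes with the same origin and destination: a* light *class with $a(1)=1$ and a* heavy *class with $a(2)=\gamma$. Their demands are*
$$D_1(u)=\frac{W}{1+e^{\theta(\lambda(u)-\tau)}},\qquad D_2(u)=\frac{W-D_1(u)}{\gamma},\qquad\text{where}\quad\lambda(u)=\frac{\gamma u_1-u_2}{\gamma-1},$$
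*and $\theta>0$ is a constant with $W\le\eta(1+e^{\theta\eta})$.*

Think of $W$ tons to be shipped in vans of capacity $1$ or trucks of capacity $\gamma$. Congestion depends on the number of vehicles, and taxes are charged by weight. The cargo is split by the usual logit rule, applied to the costs per ton $u_1$ and $u_2/\gamma$.

These demands are smooth and positive, and their sum lies between $W/\gamma$ and $W$. They satisfy (1), whose left side equals
$$(1-1/\gamma)\,(\lambda(u)-\lambda(u'))\,(D_1(u)-D_1(u'))\le 0.$$
Hence any collection of logit pairs and positive fixed demands is an admissible demand function.

**Theorem 1** *For every nonempty family $\mathcal L$ of latency functions, $\rho(\mathcal L)=\kappa(\mathcal L)$. More precisely:*

*(i) Every instance with latencies in $\mathcal L$ has taxes $b$ such that $L(f^b)\le\kappa(\mathcal L)\,\mathrm{OPT}(d^b)$.*

*(ii) For every latency function $l$ and every $0<r<\kappa(l)$, there is an instance in which $L(f^b)>r\,\mathrm{OPT}(d^b)$ for all $b$. Its network is acyclic, every edge has latency $l$, and its classes form logit pairs with a common ratio $\gamma$, which depends on $l$ and $r$.*

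Since $\kappa(l)=1$ exactly when $c$ is convex, we obtain the precise scope of the existence theorem of [15].

**Corollary 1** *Optimal taxes exist for all instances with latencies in $\mathcal L$ if and only if $xl(x)$ is convex for every $l\in\mathcal L$.*

For $p>0$, let $\mathcal L_p$ consist of the latency functions with $l(tx)\ge t^pl(x)$ for all $x\ge 0$ and $t\in[0,1]$, and let
$$\beta_p=\max_{0\le t\le1}t(1-t^p)=\frac{p}{(p+1)^{1+1/p}}.$$
Correa, Schulz and Stier Moses [8] showed that, for these latencies, an untaxed equilibrium is within a factor $1/(1-\beta_p)$ of the optimum for its demand. With elastic demands the best taxes guarantee nothing more.

**Corollary 2** *For every $p>0$, $\rho(\mathcal L_p)=1/(1-\beta_p)$. For the family of concave latency functions the loss is $4/3$.*

**Proof:** The upper bounds follow from [8] with $b=0$, since concave latency functions belong to $\mathcal L_1$. For the lower bounds take $l(x)=\min\{x^p,x^\nu\}$ with $0<\nu<p$. This function is in $\mathcal L_p$, and it is concave if $p=1$. Using two values $t<1<z$ in (2) gives
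$$\underline c(1)\le t^{p+1}+\frac{1-t}{z-t}\,z^{1+\nu}.$$
Let $\nu\to0$ and then $z\to\infty$. The right side tends to $1-t(1-t^p)$, which equals $1-\beta_p$ for the best $t$. As $c(1)=1$, Theorem 1 completes the proof. □

### 3.1 Proof of Theorem 1

The argument rests on three lemmata, which are proved in Section 3.2. The first two give part (i), by a variant of the fixed-point approach of [15] in which taxes act as multipliers for caps on the edge loads. The third describes a logit pair at equilibrium. We then construct the instance for part (ii), analyze its equilibria in Claim 1, and reroute their demands in Claim 2.

**Lemma 1** *Let $C$ assign to each $d\in[0,K]^k$ a nonempty convex subset of a fixed cube in $\mathbb R^E_+$, and suppose that $C$ has a closed graph. For every $B>0$ there are $b\in[0,B]^E$ and $y\in C(d^b)$ such that*
$$b\cdot(f^b-y)=B\sum_e[f^b_e-y_e]^+.\tag{3}$$

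**Lemma 2** *Let $\Psi:\mathbb R^E_+\to\mathbb R$ be continuous and nondecreasing, with convex sublevel sets. There are taxes $b$ such that the edge loads of $f^b$ minimize $\Psi$ among the edge loads of all flows that route $d^b$.*

Apply Lemma 2 to $\Psi(y)=\sum_e\underline c_e(y_e)$, and let $\hat f$ be a minimum-latency flow for $d^b$. Then
$$L(f^b)\le\kappa(\mathcal L)\Psi(f^b)\le\kappa(\mathcal L)\Psi(\hat f)\le\kappa(\mathcal L)L(\hat f),$$
which is part (i).

**Lemma 3** *Let $d_1$ be the light demand of a logit pair at an equilibrium for arbitrary taxes.*

*(a) If $d_1>\eta$, every path used by the light class has latency less than $\tau+\eta$.*

*(b) If $d_1<W-\eta$, some path of the pair has latency greater than $\tau-\eta$.*

We turn to part (ii). By (2), there are $x>0$ and a random variable $Y\ge0$ with at most two values such that $\mathbb EY=x$ and $c(x)>r\,\mathbb Ec(Y)$. After adding a small constant to $Y$, we can fix $x'$ and $\varepsilon>0$ with
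$$x<x'<\mathbb EY,\qquad c(x)>r\,(\mathbb Ec(Y)+3\varepsilon).\tag{4}$$
Let $\bar y$ be the largest value of $Y$, and let $Y_1,Y_2,\dots$ be independent copies of $Y$. Hoeffding's inequality [12] gives
$$\Pr[Y_1+\dots+Y_s<sx']\le q^s,\qquad q:=e^{-2(\mathbb EY-x')^2/\bar y^2}<1.\tag{5}$$
Put $R=1+2x'\sum_{s\ge1}sq^s$. Choose $\delta>0$ such that $c(y+\delta)\le c(y)+\varepsilon$ for each value $y$ of $Y$. With these constants fixed, use the law of large numbers to choose $n$ so large that
$$\Pr\Big[\sum_{j=1}^nc(Y_j)\le n(\mathbb Ec(Y)+\varepsilon)\Big]>\frac12,\qquad \frac R\delta\,c(\bar y+R)+1\le\varepsilon n.\tag{6}$$
Next choose levels $x=x_0<x_1<\dots<x_n=x'$, and set
$$W=nx'+3,\qquad\eta=2^{-n-1},\qquad\gamma=2^{n+1}W.$$
Finally, take an integer $M\ge c(W)$ such that
$$M\,(l(x_s)-l(x_{s-1}))\ge2\,(l(W)+1),\qquad s=1,\dots,n.\tag{7}$$

The network has a destination $t$ and nodes $v_1,\dots,v_n$. Each $v_j$ is joined to $t$ by its own path of $M$ edges, called *road* $j$. For every nonempty $S\subseteq\{1,\dots,n\}$ there is an origin $o_S$, with an *access edge* $(o_S,v_j)$ for each $j\in S$. All edges have latency $l$, and all may be taxed. From $o_S$ to $t$ travels a logit pair with ratio $\gamma$, cargo $W$, tolerance $\eta$ and threshold
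$$\tau_S=\frac M2\big(l(x_{|S|-1})+l(x_{|S|})\big).$$
Pairs with more roads to choose from thus tolerate slightly more congestion. This will let them crowd out the less flexible pairs.

Fix any taxes and an equilibrium $f$, with demand vector $d$. Let $z_j$ be the load of road $j$, and let $d_S$ be the light demand of pair $S$. Call $S$ *active* if $d_S>\eta$.

**Claim 1** *Every road has load greater than $x$, and*
$$\sum_{S\text{ active},\ |S|\le s}d_S\le sx',\qquad s=1,\dots,n.\tag{8}$$

**Proof of Claim:** An access edge is available to only one pair, so its load is at most $W$. A path through road $j$ therefore has latency between $Ml(z_j)$ and $Ml(z_j)+l(W)$.

Suppose that an active $S$ sends light flow on road $j$. By Lemma 3(a) and (7), $Ml(z_j)<\tau_S+1\le Ml(x_{|S|})$, and hence
$$z_j<x_{|S|}.\tag{9}$$
In particular $d_S\le nx'$ for active $S$, so $d_S<W-\eta$ for every $S$. By Lemma 3(b) and (7), every $S$ contains a road $j$ with $Ml(z_j)>\tau_S-1-l(W)\ge Ml(x_{|S|-1})$, that is,
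$$z_j>x_{|S|-1}.\tag{10}$$

For $0\le s\le n$ let $U_s=\{j:z_j\le x_s\}$. A subset of $U_s$ with $s+1$ elements would contradict (10), so $|U_s|\le s$. For $s=0$ this is the first assertion. By (9), all light flow of the active sets of size at most $s$ travels on roads of $U_s$. These roads carry at most $sx_s\le sx'$ in total, which proves (8). □

**Claim 2** $\mathrm{OPT}(d)\le Mn\,(\mathbb Ec(Y)+3\varepsilon)$.

**Proof of Claim:** Give road $j$ the random capacity $Y_j$. Call $S$ *good* if $\sum_{j\in S}Y_j\ge|S|x'$. Let $X$ be the total light demand of the active sets that are not good. By (5) and (8),
$$\mathbb EX\le\sum_{s\ge1}sx'q^s=\frac{R-1}2.$$
By Markov's inequality, $X\le R-1$ with probability at least $1/2$. In view of (6), we can fix an outcome $y_1,\dots,y_n$ with
$$X\le R-1,\qquad\sum_jc(y_j)\le n(\mathbb Ec(Y)+\varepsilon).$$

Route the light demands of the good active sets in order of nondecreasing size, never letting the load of road $j$ exceed $y_j$. This is possible. When $S$ is reached, its light demand together with everything routed earlier is at most $|S|x'$ by (8), and the roads in $S$ have at least that much capacity.

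Three kinds of demand remain: the amount $X$, the light demands of the inactive sets, and all heavy demands. Their sum is at most
$$R-1+2^n(\eta+W/\gamma)=R.$$
Route them arbitrarily. At most $R/\delta$ roads receive more than $\delta$ of this extra flow, and no road has load above $\bar y+R$. The roads therefore contribute at most
$$M\Big(\sum_j(c(y_j)+\varepsilon)+\frac R\delta\,c(\bar y+R)\Big)$$
to the total latency.

The total demand is at most $nx'+1\le W$, and each user crosses exactly one access edge. Hence the access edges contribute at most $Wl(W)\le M$. Adding the two contributions and using (6) proves the claim. □

Claim 1 gives $L(f)\ge Mn\,c(x)$. By (4) and Claim 2, this exceeds $r\,\mathrm{OPT}(d)$. The taxes were arbitrary, so Theorem 1 follows. □

### 3.2 Proofs of Lemmata 1, 2 and 3

**Proof of Lemma 1** Let $\Pi$ be the product, over the classes $i$, of the probability simplices on $\mathcal P_i$. Consider tuples $(\pi,d,y,b)$ with $\pi\in\Pi$, $d\in[0,K]^k$, $y$ in the given cube and $b\in[0,B]^E$. A tuple defines the flow $f_P=d_i\pi_P$ for $P\in\mathcal P_i$, and the costs $u_i=\min_{P\in\mathcal P_i}T_P(f)$. Map it to the set of all $(\pi',d',y',b')$ such that

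- $\pi'$ is supported on cheapest paths of each class;
- $d'=D(u)$ and $y'\in C(d)$;
- $b'$ maximizes $b'\cdot(f-y)$ over $[0,B]^E$.

This correspondence maps a compact convex set to nonempty convex subsets of itself, and it has a closed graph. By Kakutani's theorem [5] it has a fixed point. There $f$ is an equilibrium for $b$, we have $y\in C(d^b)$, and the maximality of $b$ is (3).

If we omit $y$ and hold $b$ fixed, the same argument shows that every tax vector has an equilibrium. □

**Proof of Lemma 2** Let $\phi(\pi,d)$ be the edge loads of the flow $f_P=d_i\pi_P$. The flows that route $d$ have as edge loads the compact convex set $\phi(\Pi,d)$. Let $C(d)$ be the set of minimizers of $\Psi$ on this set. It is nonempty, convex and contained in $[0,kK]^E$. The graph of $C$ is closed, because $\Pi$ is compact and the inequalities $\Psi(\phi(\pi,d))\le\Psi(\phi(\pi',d))$, $\pi'\in\Pi$, are preserved under limits.

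Consider the following linear system in path flows $g$:
$$g\ge0,\qquad\sum_{P\in\mathcal P_i}g_P=d_i\quad\forall i,\qquad g_e\le y_e\quad\forall e.\tag{11}$$
Hoffman's theorem [13] provides a constant $H$, depending only on the coefficient matrix, with the following property. Whenever (11) is feasible, the $\ell_1$-distance from any vector to its solution set is at most $H$ times the total violation of the constraints by that vector. In particular, $H$ does not depend on $d$ or $y$.

Apply Lemma 1 with $B>H\Lambda/a_{\min}$, and write $f=f^b$, $d=d^b$ and $\Delta=\sum_e[f_e-y_e]^+$. System (11) is feasible since $y\in C(d)$. It therefore has a solution $g$ with $\sum_P|g_P-f_P|\le H\Delta$. Both flows route $d$, and $f$ uses only cheapest paths, so
$$\sum_i\sum_{P\in\mathcal P_i}\frac{T_P(f)}{a(i)}\,(g_P-f_P)\ge0.$$
Together with (3) this yields
$$B\Delta=b\cdot(f-y)\le b\cdot(f-g)\le\sum_i\sum_{P\in\mathcal P_i}\frac{l_P(f)}{a(i)}(g_P-f_P)\le\frac{H\Lambda}{a_{\min}}\,\Delta.$$
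Hence $\Delta=0$. Since $\Psi$ is nondecreasing, $\Psi(f)\le\Psi(y)$, and $y$ is a minimizer. □

**Proof of Lemma 3** Let $P$ be a cheapest path of the light class and $Q$ a cheapest path of the heavy class. Each class can use the route of the other, so
$$u_1=l_P+b_P\le l_Q+b_Q,\qquad u_2=l_Q+\gamma b_Q\le l_P+\gamma b_P.$$
The taxes cancel in $\gamma u_1-u_2$, and we get
$$l_P\le\lambda(u)\le l_Q.$$
By the choice of $\theta$, the inequality $\lambda(u)\ge\tau+\eta$ implies $d_1\le\eta$, and $\lambda(u)\le\tau-\eta$ implies $d_1\ge W-\eta$. Both assertions follow. □

Taxes enter our lower bounds only through this last proof, which uses neither the sign of $b_P$ nor its additivity over edges. The lower bounds of this section and the next therefore hold at every equilibrium even if the designer may pay subsidies or price each route separately. All that matters is that the two classes of a pair face the same $b_P$.

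## 4 Users with nearly equal sensitivities

In this section the sensitivities are $1$ and $\gamma$, for an arbitrary fixed $\gamma>1$. We use logit pairs whose only path is a single edge $e$. If the other classes put load $w_e$ on $e$, Lemma 3 gives
$$l_e(f_e)<\tau+\eta\quad\text{or}\quad f_e\le w_e+W/\gamma+\eta,\tag{12}$$
$$l_e(f_e)>\tau-\eta\quad\text{or}\quad f_e\ge w_e+W-\eta.\tag{13}$$

**Theorem 2** *Let $\gamma>1$, and let $l$ be a latency function for which $xl(x)$ is not convex. There is an instance $I$ with sensitivities $1$ and $\gamma$ and with four edges, all of latency $l$, such that $\rho(I)>1$.*

**Proof:** On some compact interval in $(0,\infty)$, the difference between $c$ and its chord has a positive maximum. Let $x$ be the largest maximizer, which is an interior point. Every sufficiently small $h>0$ satisfies
$$c(x-h)+c(x+h)<2c(x),\qquad 2h<x(1-1/\gamma).$$

Take two disjoint paths of two edges each from $o$ to $t$, and a class of sensitivity $1$ with fixed demand $2h$ from $o$ to $t$. Between the endpoints of each edge put a logit pair with ratio $\gamma$, cargo $x$ and threshold $l(x)$.

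Let $0<\delta<x$. On every edge $0\le w_e\le2h<x-x/\gamma$. So for a small enough tolerance, (12) and (13) give $|f_e-x|\le\delta$ under all taxes. One of the two paths carries at least $h$ units of the fixed class, and we may move $h$ units to the other path. Consequently
$$\rho(I)\ge\frac{2c(x-\delta)}{c(x-h+\delta)+c(x+h+\delta)},\tag{14}$$
which exceeds $1$ for small $\delta$. □

On larger networks, even slight heterogeneity can cause a loss of the largest possible order.

**Theorem 3** *Every instance with $m$ edges has taxes $b$ with $L(f^b)\le m\,\mathrm{OPT}(d^b)$. Conversely, for every $\gamma>1$, every positive multiple $m$ of $4$ and every $r<m/8$, some instance with $m$ edges, piecewise linear latencies and sensitivities $1$ and $\gamma$ has loss greater than $r$.*

**Proof:** The sublevel sets of $\Psi(y)=\max_ec_e(y_e)$ are boxes, and $\Psi\le L\le m\Psi$. Lemma 2 gives the upper bound.

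For the lower bound let $m=4n$ and $0<\varepsilon<1$. Choose $\mu>0$ with $n\mu<\min\{\varepsilon,1-1/\gamma\}$, and put $\xi=\mu/(6n)$. The nodes are origins $o_1,\dots,o_n$, two hubs $v,v'$, and destinations $t_1,\dots,t_n$. There is an edge from each origin to each hub, and from each hub to each destination.

Call the edges $e_i=(o_i,v)$ and $e'_j=(v',t_j)$ *steep*. Their latency interpolates linearly between the points $(0,0)$, $(1-\xi/2,\varepsilon)$ and $(1,1)$, and has slope $\varepsilon$ beyond $1$. The other edges have latency $\varepsilon x$.

For all $i,j$, a class $(i,j)$ of sensitivity $1$ has fixed demand $\mu$ from $o_i$ to $t_j$. It has two paths, whose only steep edges are $e_i$ and $e'_j$ respectively. In addition, each steep edge carries its own logit pair with ratio $\gamma$, cargo $1-\xi$ and threshold $1$.

Consider any equilibrium $f$, and let $w_e\le n\mu$ be the load of the fixed classes on a steep edge $e$. If the tolerance is small enough, then regardless of the taxes, (12) and (13) imply
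$$f_e\le1+\xi/2,\qquad\text{and}\qquad c_e(f_e)\ge1-\varepsilon\ \text{ whenever }w_e\ge\mu/2.\tag{15}$$
Write $w_i$ and $w'_j$ for the values of $w_e$ on $e_i$ and $e'_j$. Since $w_i+w'_j\ge\mu$ for all $i,j$, either all $w_i$ or all $w'_j$ are at least $\mu/2$. Thus $L(f)\ge n(1-\varepsilon)$.

Renumber so that $w_1=\min_iw_i$ and $w'_1=\min_jw'_j$. We claim that the fixed classes can be rerouted so as to put at most $[w_e-\xi]^+$ on every steep edge other than $e_1$ and $e'_1$. Send the classes $(1,j)$ through $e_1$, and the remaining classes $(i,1)$ through $e'_1$. By the max-flow min-cut theorem, the other classes fit unless there are nonempty sets $A,A'\subseteq\{2,\dots,n\}$ such that the demand of the classes in $A\times A'$ exceeds the total allowance of their steep edges.

Suppose that such sets exist. Let $\alpha=|A|$, $\alpha'=|A'|$ and $\sigma=\sum_{i\in A}w_i+\sum_{j\in A'}w'_j$. Then
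$$\sigma<\mu\alpha\alpha'+\xi(\alpha+\alpha')\le\mu\left(\alpha\alpha'+\tfrac13\right).\tag{16}$$
At equilibrium, the classes in $(A\cup\{1\})\times A'$ use only steep edges counted in $\sigma+w_1$. Hence $\sigma+w_1\ge\mu(\alpha+1)\alpha'$, and (16) gives $w_1>\mu(\alpha'-\frac13)$. Symmetrically, $w'_1>\mu(\alpha-\frac13)$. By the minimality of $w_1$ and $w'_1$,
$$\sigma\ge\alpha w_1+\alpha'w'_1>\mu\Big(2\alpha\alpha'-\frac{\alpha+\alpha'}3\Big)\ge\frac43\mu\alpha\alpha'\ge\mu\left(\alpha\alpha'+\tfrac13\right).$$
This contradicts (16) and proves the claim.

The logit pair on a steep edge has total demand $f_e-w_e\le1-\xi$. By (15), after the rerouting every steep edge other than $e_1,e'_1$ has load at most
$$\max\{f_e-\xi,\ f_e-w_e\}\le1-\xi/2,$$
and so contributes at most $\varepsilon$ to the total latency. Each edge that is not steep has load at most $n\mu<1$ and also contributes at most $\varepsilon$. The edges $e_1$ and $e'_1$ have load and latency at most $1+\varepsilon$. Therefore
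$$\rho(I)\ge\frac{n(1-\varepsilon)}{2(1+\varepsilon)^2+4n\varepsilon},$$
which tends to $n/2=m/8$ as $\varepsilon\to0$. □

## 5 Comparison to other demand vectors

In all our examples, traffic moves between classes of different sensitivities. We now bound the effect of such movement. The resulting guarantee compares the equilibrium with the optimum of every demand vector in the range of $D$, and it needs no convexity.

**Definition 4** *An instance has* spread *at most $\gamma\ge1$ if its classes can be partitioned into groups such that the demands of each group depend only on the costs of that group, and $a(i)\le\gamma a(j)$ for all $i,j$ in the same group.*

Homogeneous users have spread $1$. So do arbitrarily heterogeneous users if each $D_i$ depends only on $u_i$.

**Theorem 4** *Let an instance have spread at most $\gamma$. For every $u^\circ\ge0$, every flow $g$ that routes $D(u^\circ)$ and every $\varepsilon>0$, there are taxes $b$ with $f^b_e\le\gamma g_e+\varepsilon$ on all edges. Consequently*
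$$\inf_{b\ge0}L(f^b)\le\inf_{u\ge0}\mathrm{OPT}(\gamma D(u)).\tag{17}$$
*For each $\gamma>1$, the factor $\gamma$ in (17) is best possible, even on a single edge.*

**Proof:** Let $f$ be an equilibrium for arbitrary taxes $b$, with costs $u$ and demands $d$, and put $d^\circ=D(u^\circ)$. Fix a group $N$. Apply (1) to $u$ and the vector that agrees with $u^\circ$ on $N$ and with $u$ elsewhere. This gives
$$\sum_{i\in N}u_id_i\le\sum_{i\in N}u_id^\circ_i+K\sum_{i\in N}u^\circ_i.$$
Let $a_N$ be the least sensitivity in $N$, and let $f^i,g^i$ be the flows of class $i$. For $i\in N$,
$$u_id_i\ge a_N\,b\cdot f^i,\qquad u_id^\circ_i\le\sum_{P\in\mathcal P_i}T_P(f)g_P\le K\Lambda+\gamma a_N\,b\cdot g^i.$$
Substitute these bounds, divide by $a_N$ and sum over the groups. We obtain
$$b\cdot f\le\gamma\,b\cdot g+K',\qquad K':=\frac K{a_{\min}}\Big(k\Lambda+\sum_iu^\circ_i\Big),\tag{18}$$
where $K'$ does not depend on $b$.

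Now use Lemma 1 with $B>K'/\varepsilon$ and the constant cap $y_e=\gamma g_e+\varepsilon$. By (3) and (18),
$$0\le b\cdot(f^b-y)\le K'-\varepsilon\sum_eb_e.$$
Hence $b_e<B$ on every edge, and (3) can hold only if $f^b_e\le y_e$ for all $e$. Taking $g$ of minimum latency and letting $\varepsilon\to0$ would compare $L(f^b)$ with $L(\gamma g)$. To obtain (17), we choose $g$ instead so that $\gamma g$ has minimum latency for $\gamma D(u^\circ)$, and then let $\varepsilon\to0$.

For tightness, let $0<\gamma'<\gamma$ and $0<\delta<1-\gamma'/\gamma$. Take one edge, with any latency $l$, and one logit pair with ratio $\gamma$, cargo $1$ and threshold $l(1)$. For a small enough tolerance, (13) gives $L(f^b)\ge c(1-\delta)$ for all $b$. On the other hand, $D_1(u)+D_2(u)\to1/\gamma$ as $u_1\to\infty$ with $u_2$ fixed. Thus $\inf_u\mathrm{OPT}(\gamma'D(u))\le c(\gamma'/\gamma)<c(1-\delta)$. □

**Corollary 3** *Consider instances of spread at most $\gamma$ whose total demand $\sum_iD_i(u)$ is bounded away from zero.*

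1. *If $\gamma=1$, the loss is $1$ for all latency functions.*
2. *If the latencies belong to $\mathcal L_p$, the loss is at most $\gamma^{p+1}$.*
3. *For concave latencies, the worst-case loss lies between $1+\frac{\gamma-1}{8\gamma}$ and $\min\{\gamma^2,4/3\}$.*

**Proof:** In any flow, some edge carries at least a $1/m$ fraction of the total demand. Hence $\omega:=\inf_u\mathrm{OPT}(D(u))$ is positive, and $\rho(I)\le\inf_bL(f^b)/\omega$. Part 1 now follows from (17). So does Part 2, because $\mathrm{OPT}(\gamma d)\le\gamma^{p+1}\mathrm{OPT}(d)$ for latencies in $\mathcal L_p$.

The upper bound in Part 3 combines Part 2 with Corollary 2. For the lower bound let $\gamma>1$, and use the instance of Theorem 2 with $l(z)=\min\{z,z^\nu\}$ and $x=1$. Let $\delta,\nu\to0$, and let $h$ increase to $h_0=(1-1/\gamma)/2$. The right side of (14) tends to
$$\frac2{2-h_0+h_0^2}\ge1+\frac{h_0}4=1+\frac{\gamma-1}{8\gamma}.$$
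□

Part 1 concerns an infimum, and we do not claim that it is attained. Part 3 shows that the loss for concave latencies grows linearly as $\gamma$ moves away from $1$. Its exact value for a given finite $\gamma>1$ remains open.
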